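# Dynamic Pricing of Inventories with Few Price Reversals: Sharp Losses and the Choice Between Markdowns and Markups

Claude

*Autonomous unpublished manuscript*

A firm selling a fixed stock by a deadline maximizes revenue with a price that changes direction at every sale. We determine what it must give up if the price may change direction at most $k$ times. The setting is the Poisson model of Gallego and van Ryzin (1994), with known demand, a continuum of prices, and a scarce stock $n$ proportional to the horizon. The revenue rate is concave, and is smooth with negative curvature near the run-out rate. Losses are measured from the deterministic bound as $n\to\infty$, and $g$ is a curvature constant.

The least loss is asymptotic to $2g\log n\log\log n$ with one reversal, and to $g\log n\log\log n$ with any fixed number $k\ge2$. The unrestricted loss, $(g/2)\log n$, is matched asymptotically if and only if $k/\log n\to\infty$. We also rank the two kinds of one-way pricing. The optimal markdown revenue minus the optimal markup revenue is $g\log(\mathcal E-1)\log n+O((\log\log n)^3)$, where $\mathcal E$ is the elasticity at the run-out price. For large $n$, markdowns are therefore better when $\mathcal E>2$ and markups when $\mathcal E<2$. Explicit heuristics attain all of these expansions.

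*(Dynamic Pricing; Yield Management; Intensity Control; Price Reversals; Markdowns; Lower Bounds; Heuristics)*

## 1. Introduction and Motivation

Many sellers can change a price easily but are reluctant to reverse it. A clothing retailer seldom raises the price of an item on clearance. An airline that cuts a fare after raising it teaches its customers to wait. For such firms the relevant limit is on how often the price changes *direction*.

Gallego and van Ryzin (1994) exhibit both extremes. Their optimal price decays between sales and jumps upward at each sale, so with $n$ items it reverses on the order of $n$ times. They call this path "jittery" and propose heuristics that never reverse, at a loss of order $\sqrt n$. For discrete prices, they note that low-to-high and high-to-low heuristics are both asymptotically optimal. They attribute the opposite habits of airlines and fashion retailers to changes over time in the product's appeal.

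This suggests two questions. How much of the jitter is needed? And if none is allowed, does direction matter even when demand is stationary?

We answer both for smooth demand, continuous prices and scarce stock (see §2.1). Write $L=\log n$. The constants $g$ and $\kappa_\pm$ are given in (1).

| Policies allowed | Least loss from the deterministic bound |
|---|---|
| Markdowns only ($+$) or markups only ($-$) | $\frac g4L^2+\frac g2(1+\log\kappa_\pm)L+O((\log L)^3)$ |
| No reversal, direction chosen during the season | $\frac g4L^2-\frac g2L\log L+O(L)$ |
| One reversal | $(2+o(1))\,gL\log L$ |
| $k$ reversals, $2\le k=o(L)$ | $(1+o(1))\,gL\log(L/k)$ |
| $k/L\to\infty$, or no restriction | $(\frac12+o(1))\,gL$ |

The first reversal changes the order of the loss. The second halves it. No further fixed number of reversals changes even the leading constant. Each row is a lower bound for all non-anticipating policies in the class, however often they change price, together with a heuristic that meets it.

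### 1.1. Literature Review

For unrestricted prices in discrete time, Jasin (2014) obtains a loss of $O(\log n)$ by re-solving the deterministic problem, and Wang and Wang (2022) show that this order cannot be improved. The last row of the table is the corresponding benchmark for our model.

Optimal irreversible price changes are studied by Feng and Gallego (1995), Bitran and Mondschein (1997), and Feng and Xiao (2000). Ma et al. (2021) use a high-to-low ordering for price calendars fixed in advance. Our comparison of directions concerns adaptive policies.

The closest work is Chen and Jasin (2024), who construct monotone policies with polylogarithmic loss. We take from them the idea of biasing the price so that later corrections fall in the permitted direction. Bounds on the order of the loss cannot rank markdowns against markups, because the two differ only in a lower-order term. We know of no earlier result that finds this term, or the value of a budget of reversals, in this model.

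Two of our tools are familiar. Tracking the deterministic value along the sales path is standard in logarithmic loss bounds (see, e.g., Lueker 1998). Reflecting a projected miss at a barrier goes back to singular control (Bather and Chernoff 1967).

### 1.2. Overview and Outline

In §2 we formulate the problem, bound the loss of an arbitrary policy, and introduce the heuristics. In §3 we compare markdowns with markups. In §4 we allow reversals. Conclusions are in §5. The lemmas are proved in the appendix.

## 2. Assumptions, Formulation and Preliminary Results

### 2.1. Economic and Modeling Assumptions

The firm has $n$ items and a horizon $t$. It chooses a demand rate $\lambda$ from an interval containing zero and charges $p(\lambda)$. Customers respond only to the current price, and salvage value is zero. The revenue rate $r(\lambda)=\lambda p(\lambda)$ is continuous, bounded and concave, with $r(0)=0$.

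We fix the demand function and the run-out rate $\lambda^0=n/t$, and let $n\to\infty$. Throughout, we assume that $\lambda^0$ is interior, that $r$ is three times continuously differentiable near $\lambda^0$, and that
$$r'(\lambda^0)>0,\qquad r''(\lambda^0)<0.$$
The first inequality says that stock is scarce. With $p^0=p(\lambda^0)$, define
$$g=\lambda^0|r''(\lambda^0)|,\qquad c_+=p^0-r'(\lambda^0),\qquad c_-=r'(\lambda^0),\qquad \kappa_\pm=\frac{c_\pm^2}{8\pi g^2}.\tag{1}$$
These constants are positive. The price elasticity at $p^0$ is $\mathcal E=p^0/c_+$, so $c_-/c_+=\mathcal E-1$. None of them depends on the unit of time, so we take $\lambda^0=1$ and $t=n$.

### 2.2. Formulation

Let $\Pi$ be a unit-rate Poisson random measure on $(0,t]\times[0,\infty)$, relative to a filtration $(\mathcal F_s)$ satisfying the usual conditions. The filtration may include independent randomization. A policy is an adapted rate process $\lambda_s$ that is right-continuous with left limits. A point $(s,z)$ of $\Pi$ is a sale if $z\le\lambda_{s-}$ and stock remains.

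Let $X_s$ be the stock and $T$ the time at which it runs out. Let $a_s=\lambda_{s-}1\{X_{s-}>0\}$ be the sales intensity, and let $M_s=X_0-X_s-\int_0^sa_v\,dv$ be the sales martingale.

The deterministic bound is $J^D=nr(1)$. Put
$$f(\lambda)=r(1)+c_-(\lambda-1)-r(\lambda).$$
This function is convex and nonnegative, with $f(1)=f'(1)=0$, $f''(1)=g$ and $f(0)=c_+$. Since $E\int_0^ta_s\,ds=n-EX_t$, the *loss* of a policy, $J^D$ minus its expected revenue, is
$$\ell=E\Big[\int_0^tf(a_s)\,ds+c_-X_t\Big].\tag{2}$$

A policy has *direction* $\theta\in\{+1,-1\}$ if $\theta\lambda_s$ is nondecreasing. Thus $+$ means markdowns and $-$ means markups.

To count reversals, sample $\lambda$ at finitely many increasing times in $[0,s]$ and count the sign changes among the nonzero successive differences. Let $R_s$ be the supremum of this count. A path with finitely many reversals has one-sided limits, so our regularity requirement costs such policies nothing.

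We write $J_\theta$, $J_k$ and $J^*$ for the supremum of expected revenue over policies with direction $\theta$, policies with $R_t\le k$ almost surely, and all policies. The corresponding losses are $\ell_\theta$, $\ell_k$ and $\ell^*$.

Let $\tau=\tau_s=t-s$ and $\beta=\log\tau$. We often integrate over $\beta$ in place of $s$, using $|d\beta|=ds/\tau$. Define
$$Y=X/\tau,\qquad D=X-\lambda\tau,\qquad Z=D/\sqrt{\lambda\tau}.$$
Here $D$ is the surplus projected at the current price. We use $Z$ only when $\lambda$ is near one.

Let $\xi_m$ denote a Poisson variable with mean $m$. If the price is never changed again, the expected time out of stock and the expected leftover stock are
$$Q_+(x,\lambda,\tau)=\int_0^\tau P(\xi_{\lambda v}\ge x)\,dv,\qquad Q_-(x,\lambda,\tau)=E(x-\xi_{\lambda\tau})^+.$$
For $\lambda>0$ we have $Q_+=E(\xi_{\lambda\tau}-x)^+/\lambda$.

All estimates are for sufficiently large $t$, and $L=\log t$. Constants $C$ and $O(\cdot)$ depend only on the demand function, on $\lambda^0$, and on a fixed $\varepsilon$ where one appears.

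### 2.3. A Bound for All Policies

Let $\eta=L^{-2}$ and $I=[30\log L,\,L]$, and define the event
$$H_s=\{|Y_s-1|\le\eta/2,\ |\lambda_s-Y_s|\le\eta/2\}.$$

**LEMMA 1.** *Let the initial stock be any bounded $\mathcal F_0$-measurable nonnegative integer, and define $\ell$ by (2). If $\ell\le gL^2$, then $\int_IP(H_s^c)\,d\beta=O(L^{-20})$ and*
$$\ell\ge\frac g2\int_IE[(Z_s^2+1)1_{H_s}]\,d\beta+c_+E(t-T)^++c_-EX_t-O(1).\tag{3}$$

A firm whose projected surplus is $Z$ standard deviations therefore pays $g(Z^2+1)/2$ per unit of logarithmic time. The proof applies to any predictable intensity, so it gives $\ell^*\ge(1-o(1))gL/2$. In proving lower bounds we always assume $\ell\le gL^2$, since otherwise there is nothing to prove.

### 2.4. Ratchet Heuristics

A *ratchet* with direction $\theta$ and buffer $d(\tau)$, started at a stopping time $s_0$, sets
$$\theta\lambda_s=\sup_{s_0\le v\le s}\frac{\theta X_v-d(\tau_v)}{\tau_v}.\tag{4}$$
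It starts with $\theta D=d$ and moves the price just enough to keep $\theta D\le d$.

Each heuristic below eventually *freezes*: from some time $\sigma$ onward it keeps the rate $\lambda_{\sigma-}$. As a *safeguard*, it freezes at the latest when $\tau=\tau_1$ or $|Y-1|\ge\tau^{-2/5}$. We use $\tau_1=\log L$ in §3 and $\tau_1=\sqrt L$ in §4. Let $\mathcal W$ be the event that the heuristic freezes without the safeguard being triggered.

**LEMMA 2.** *If $|D_s|\le4\sqrt{\tau\beta}$ for $s<\sigma$, then $|\lambda_s-1|\le2\tau^{-2/5}$ for $s\le\sigma$, and*
$$\ell\le\frac g2E\int_0^\sigma(Z_s^2+1)\frac{ds}\tau+E\big[(c_+Q_++c_-Q_-+C\tau^{1/5})_\sigma\,1_{\mathcal W}\big]+O(\tau_1).\tag{5}$$

We also need the chance that a ratchet loses its buffer. Fix $0<\varepsilon\le1/100$ and let $u_j=n(1-\varepsilon^2)^j$. *Cell $j$* is the set of times with $u_{j+1}<\tau\le u_j$. There are $O(L)$ cells before the freeze. A ratchet *fails from cell $j$* if its lifetime, including the endpoint, contains times $v\le s$ with $v$ in cell $j$ and
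$$\theta(M_s-M_v)\ge d(\tau_v)-1.$$

**LEMMA 3.** *Consider a ratchet within a heuristic that satisfies the hypothesis of Lemma 2.*

*(a) If $\theta D_s\le0$ during its lifetime, then by time $s$ it has failed from some cell.*

*(b) Suppose $d(\tau)-1\ge(1-\varepsilon)b\sqrt{u_j}$ on cell $j$, where $0<b\le4\sqrt{\log u_j}$. Given $\mathcal F_{s_0}$, the probability of failing from cell $j$ is at most $2e^{-(1-6\varepsilon)b^2/2}$.*

## 3. Markdowns versus Markups

**THEOREM 1.** *Under the assumptions of §2.1,*
$$\ell_\theta=\frac g4L^2+\frac g2(1+\log\kappa_\theta)L+O((\log L)^3),\qquad\theta=\pm1.$$
*Consequently,*
$$J_+-J_-=g\log(\mathcal E-1)\log n+O((\log\log n)^3).$$

Each direction leaves one kind of error that cannot be corrected. A markdown policy cannot slow sales, so it risks an early stockout, at a cost of $c_+$ per lost customer. A markup policy cannot speed them up, so it risks leftovers, at a cost of $c_-$ each. The better direction is the one whose uncorrectable error is cheaper.

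### 3.1. A Lower Bound Based on a Submartingale

Fix $\theta$ and write $c=c_\theta$ and $Q=Q_\theta$. For $x\ge1$, let $\Delta=Q(x-1,\lambda,\tau)-Q(x,\lambda,\tau)$. Direct differentiation gives $\partial_\tau Q=\lambda\Delta$. Hence $Q_s=Q(X_s,\lambda_s,\tau)$ has zero drift while the price is constant and stock remains. A price move in direction $\theta$ can only raise $Q$.

Under a policy with direction $\theta$, then, $Q_s$ stopped at $T\wedge t$ is a bounded submartingale. Its final value is $(t-T)^+$ for markdowns and $X_t$ for markups.

We use this fact through the function
$$h(q)=\begin{cases}0,&q\le1,\\ q-1-\log q-\tfrac12(\log q)^2,&q\ge1.\end{cases}$$
It is nondecreasing and convex, and
$$0\le h(q)\le q,\qquad q^2h''(q)=\log^+q,\qquad qh'(q)-h(q)=\tfrac12(\log^+q)^2.$$
For a constant $C_0$ chosen in Lemma 4, define
$$\alpha=\frac{c(\beta-C_0)}{2g},\qquad q=\alpha Q,\qquad V=\frac c\alpha h(q),$$
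$$G=\frac{\lambda\tau c}{g\alpha}\big[h(q+\alpha\Delta)-h(q)-h'(q)\alpha\Delta\big]\ge0.$$
At a constant price, the drift of $V$ is
$$-\partial_\tau V+\lambda[V(x-1)-V(x)]=\frac g\tau\Big[G-\frac{(\log^+q)^2}{(\beta-C_0)^2}\Big].\tag{6}$$
Finally, let
$$y_\theta=\tfrac12\log(\kappa_\theta\tau),\qquad d_\theta(\tau)=\sqrt{\tau\log(\kappa_\theta\tau)}.$$

**LEMMA 4.** *There is a $C_0$ such that the following hold for all large $\tau$, all integers $x\ge1$, and $|\lambda-1|\le\beta^{-2}$.*

*(a) If $\theta D\ge d_\theta(\tau)$, then $q<1$.*

*(b) If $\theta D\le d_\theta(\tau)$ and $\theta Z\ge-\sqrt\beta/2$, then $Z^2/2+G\le y_\theta+C/\beta$.*

*(c) In all cases, $Z^2/2+G\ge y_\theta-C(1+(\log^+q)^2)/\beta$.*

A firm that holds slightly less than the buffer $d_\theta$ saves on $Z^2/2$, but pays almost the same amount in the risk term $G$. This balance gives both halves of Theorem 1.

**PROPOSITION 1.** *For any initial stock as in Lemma 1, every policy with direction $\theta$ satisfies*
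$$\ell\ge\frac g4L^2+\frac g2(1+\log\kappa_\theta)L-C(\log L)^3.$$

**PROOF.** By (3) and the submartingale property, $EQ_{s\wedge T}\le EQ_{t\wedge T}\le CL^2$. Hence $E[q_s1\{s<T\}]\le CL^3$ for $\beta\in I$. The function $\log^2(e+q)$ is concave, so Jensen's inequality gives
$$E[(\log^+q_s)^21\{s<T\}]\le C(\log L)^2.\tag{7}$$

Let $s_1$ be the time at which $\beta=30\log L$. Price moves can only raise $V$, and $0\le V\le cQ$. By (6) and (7),
$$cEQ_{t\wedge T}\ge EV_{s_1\wedge T}\ge g\int_IE[G_s1_{H_s}]\,d\beta-O(\log L).$$
Substitute this in (3), and then apply Lemma 4(c), (7) and the bound on $P(H_s^c)$:
$$\begin{aligned}\ell&\ge g\int_IE\big[(Z_s^2/2+G_s+\tfrac12)1_{H_s}\big]\,d\beta-O(\log L)\\&\ge g\int_I\Big(y_\theta+\frac12-\frac{C(\log L)^2}\beta\Big)d\beta-O(\log L).\end{aligned}$$
Since $y_\theta=(\beta+\log\kappa_\theta)/2$, integration gives the result. ∎

### 3.2. An Asymptotically Optimal Heuristic

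**One-Way (OW) Heuristic.** Run the ratchet with direction $\theta$ and buffer $d_\theta$. Freeze when $\theta Z\le-\sqrt\beta/2$, or when the safeguard is triggered.

This rule keeps $|D|\le2\sqrt{\tau\beta}$ up to the freeze. We analyze it as the last stage of a larger heuristic, which is how §4 uses it.

**PROPOSITION 2.** *Suppose a heuristic as in Lemma 2 switches to OW at a stopping time $s_0$, with $\theta$ known at $s_0$, and can freeze earlier only through the safeguard. The contribution of the OW stage to (5), including the term on $\mathcal W$, is at most*
$$gE\int_{s_0\wedge\sigma}^\sigma\Big(y_\theta+\frac12+\frac C\beta\Big)\frac{ds}\tau+O(1).\tag{8}$$

**PROOF.** On $\mathcal W$ we have $-\theta Z_\sigma\ge\sqrt\beta/2$, so the Poisson estimate (A2) in the appendix gives $Q_{-\theta}\le C\tau^{3/8}$. Also,
$$cQ-V\le\frac c\alpha(1+\log^+q)^2\le C\beta.$$
The term on $\mathcal W$ in (5) is therefore at most $E[(V_\sigma+C\tau_\sigma^{2/5})1_{\mathcal W}]$.

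Apply Lemma 3 with $\varepsilon=1/100$ and $b^2=\log u_j$. It gives
$$E[\tau_\sigma^{2/5}1_{\mathcal W}]\le\sum_{u_j\ge1}2u_j^{0.4-0.47}=O(1).$$

The ratchet starts, and later moves the price, only in states with $\theta D\ge d_\theta$. By Lemma 4(a), $V$ vanishes near those states. Thus $V$ starts at zero and is unaffected by the price moves. By (6),
$$E[V_\sigma1_{\mathcal W}]\le gE\int_{s_0\wedge\sigma}^\sigma G_s\,\frac{ds}\tau.$$
Add the running cost in (5) and apply Lemma 4(b). ∎

**PROOF OF THEOREM 1.** Proposition 1 is the lower bound. Lemma 2 and Proposition 2, with $s_0=0$, give the upper bound. Subtract the two expansions and use $\kappa_-/\kappa_+=(\mathcal E-1)^2$. ∎

### 3.3. Two Examples

Return to the original time units, and let $\lambda^*$ maximize $r$. For $\lambda(p)=ae^{-p}$ we have $g=1$ and $\mathcal E=p^0$, so
$$J_+-J_-=\log(p^0-1)\log n+O((\log\log n)^3).$$
For large $n$, markdowns are better when $n/(\lambda^*t)<1/e$, and markups when $1/e<n/(\lambda^*t)<1$. For linear demand the dividing ratio is $2/3$. In both families, very scarce goods favor markdowns.

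## 4. A Limited Number of Reversals

**THEOREM 2.** *Under the assumptions of §2.1, with $k$ allowed to depend on $n$:*

*(a) $\ell_0=\frac g4L^2-\frac g2L\log L+O(L)$.*

*(b) $\ell_1\sim2gL\log L$.*

*(c) If $2\le k=o(L)$, then $\ell_k\sim gL\log(L/k)$.*

*(d) $\ell^*\sim gL/2$, and $\ell_k\sim\ell^*$ if and only if $k/L\to\infty$.*

The intuition is as follows. A buffer of $b$ standard deviations costs about $gb^2L/2$, and it is lost roughly $Le^{-b^2/2}$ times. Each such loss calls for a reversal, which suggests $b^2=2\log(L/k)$. The last reversal is special, because spending it exposes the firm to a loss of order $L^2$. It should be spent with probability only about $1/L$, which requires $b^2=4\log L$.

### 4.1. No Reversal, with the Direction Left Open

We first note that a price that has never moved is unlikely to be on target. For $\beta\in I$, $\tau\le n/2$ and $b>0$,
$$P\big(H_s,\ |Z_s|\le b,\ \lambda\text{ constant on }[0,s]\big)\le C(1+b)\sqrt{\tau/n}.\tag{9}$$
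To see this, condition on $\mathcal F_0$. We may suppose $1/2\le\lambda_0\le2$. On the event in (9), the count $\Pi((0,s]\times[0,\lambda_0])$ lies in a fixed interval of length $O(b\sqrt\tau)$. This count is Poisson with mean at least $n/4$, so each of its values has probability $O(n^{-1/2})$.

**PROOF OF THEOREM 2(a).** For the lower bound, let $s_0=\inf\{s:\lambda_s\ne\lambda_0\}$. The direction of the path is known at $s_0$, by right-continuity of the filtration. Run the submartingale argument of Proposition 1 from $s_0$, on the event $s_0<T\wedge t$. Inequality (3) contains the terminal costs of both directions, so (7) holds with the additional indicator $1\{s_0\le s\}$, and
$$\ell\ge g\int_IE\big[(Z_s^2/2+G_s1\{s_0\le s\})1_{H_s}\big]\,d\beta-O(\log L).$$
Keep only the range $\tau\le n/L$. Use Lemma 4(c) when $s_0\le s$, and (9) with $b=\sqrt\beta$ when $s_0>s$. This gives
$$\ell\ge g\int_{30\log L}^{L-\log L}\frac\beta2\Big(1-C\sqrt{\tau L/n}\Big)d\beta-O(L)=\frac g4(L-\log L)^2-O(L).$$

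For the upper bound, hold $\lambda=1$ until $\theta D\ge d_\theta(\tau)$ for some $\theta$, and then switch to OW in that direction. The resulting path is monotone. In (5) and (8), the cost per unit of $\beta$ is always at most $g\beta/2+O(1)$. The range $\tau\le n/L$ thus contributes at most $\frac g4(L-\log L)^2+O(L)$.

Now let $\tau>n/L$. Before the switch $D=-M$, so $E[Z_s^21\{s<s_0\wedge\sigma\}]\le n/\tau$. By Doob's inequality, the switch has occurred with probability at most $Cn/(\tau L)$. The expected cost per unit of $\beta$ is therefore at most $Cn/\tau$, which integrates to $O(L)$. ∎

### 4.2. Lower Bounds

Let $b>0$ and $b'=2\min\{b,1\}$. Let $\psi$ be a lower bound on
$$P\big(\theta(\xi_m-m)\ge(b+b')\sqrt{\lambda\tau}\big),\qquad m=\lambda\tau(1-e^{-b^2}),$$
valid for both signs $\theta$, all $\beta\in I$ and all $|\lambda-1|\le\eta$. We need two cases.

- If $b\to\infty$ with $b^2\le4\log L$, then (A2) allows $\psi=e^{-(1+o(1))b^2/2}$.
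- If $b\le1$ is fixed, the deviation is at most $4\sqrt m$. The central limit theorem then allows an absolute constant $\psi=\psi_0\in(0,1)$ for large $n$.

**PROPOSITION 3.** *Let $\beta_1\in I$. Suppose $\ell\le gL^2$, and the expected number of reversals up to the time when $\beta=\beta_1$ is at most $\rho$. Then*
$$\psi\Big[\int_{\beta_1}^LP(H_s,|Z_s|\le b)\,d\beta-C(1+b^2)\Big]\le b^2\rho+\int_{\beta_1}^LP\big(H_s,\,Z_s^2>\min\{b^2,1\}e^{b^2}\big)\,d\beta+O(L^{-20}).\tag{10}$$

**PROOF.** Suppose $\lambda$ is not constant on $[0,s]$. Take a nonconstant sample that attains $R_s$, and let $\theta_s$ be the sign of its last nonzero difference, preferring $+$ if there is a choice. If $s'>s$ and $R_{s'}=R_s$, then $\theta_s\lambda$ is nondecreasing on $[s,s']$. Otherwise two more sample times would add a sign change.

For $\beta\in[\beta_1+b^2,L-1]$, let $s'$ be the time with $\tau'=\tau e^{-b^2}$ remaining. Let $A_s$ be the event that $H_s$ holds, $|Z_s|\le b$, and $\lambda$ is not constant on $[0,s]$. Given $\mathcal F_s$, the count $K=\Pi((s,s']\times[0,\lambda_s])$ is Poisson with mean $m=\lambda_s(\tau-\tau')$. On $A_s$, with conditional probability at least $\psi$,
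$$\theta_s(K-m)\ge(b+b')\sqrt{\lambda_s\tau}.$$

Suppose this happens, $R_{s'}=R_s$, and $H_{s'}$ holds. Then stock remains at $s'$, and the rate has moved only in direction $\theta_s$. Hence $\theta_s(X_s-X_{s'})\ge\theta_sK$, and
$$\theta_sD_{s'}\le\theta_sD_s-\theta_s(K-m)\le-b'\sqrt{\lambda_s\tau}.$$
It follows that $Z_{s'}^2>\min\{b^2,1\}e^{b^2}$. We have shown that
$$\psi P(A_s)\le E[R_{s'}-R_s]+P(H_{s'}^c)+P\big(H_{s'},\,Z_{s'}^2>\min\{b^2,1\}e^{b^2}\big).$$
Integrate over $\beta$. The first term on the right telescopes to at most $b^2\rho$, and Lemma 1 bounds the second. The omitted values of $\beta$ and the constant paths, by (9), account for the term $C(1+b^2)$. ∎

**PROOF OF THE LOWER BOUNDS IN THEOREM 2(b)–(d).** Fix $\varepsilon>0$ small and take $\beta_1=\varepsilon L$. Suppose $1/L\le\rho=o(L)$, and set $b^2=2(1-\varepsilon)\log(L/\rho)$. We claim that
$$\ell\ge\big((1-\varepsilon)^2-o(1)\big)\,gL\log(L/\rho).\tag{11}$$

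We may assume $\ell\le gb^2L$. By (3) and Markov's inequality, the integral on the right of (10) is at most $Cb^2e^{-b^2}L=o(\psi L)$. The other two terms there are also $o(\psi L)$, because $\psi=(\rho/L)^{1-\varepsilon+o(1)}$. Hence
$$\int_{\beta_1}^LP(H_s,|Z_s|\le b)\,d\beta=o(L).$$
Now (3) gives $\ell\ge\frac g2b^2(1-\varepsilon-o(1))L$, which is (11).

For (c), take $\rho=k$ and let $\varepsilon\to0$.

For (b), we may assume $\ell\le2gL\log L$. Condition on the event that the one reversal has occurred by the time $\tau=n^\varepsilon$, and on the direction $\theta_s$ at that time. The rest of the policy is one-way. By Proposition 1 with horizon $n^\varepsilon$, its conditional contribution to (2) is at least $g\varepsilon^2L^2/5$. Since $f\ge0$, the event has probability at most
$$\rho=\frac{10\log L}{\varepsilon^2L}.$$
Then $\log(L/\rho)\sim2\log L$, and (11) gives the bound as $\varepsilon\to0$.

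For (d), suppose $k\le AL$ along a subsequence, with $A$ fixed. Take $b^2=\min\{1,\psi_0/(2A)\}$ and $\beta_1=30\log L$, and put $S=\int_IP(H_s,|Z_s|>b)\,d\beta$. By (10),
$$\psi_0(L-S-o(L))\le\psi_0L/2+S+o(1),$$
so $S\ge\psi_0L/5$. By (3), $\ell_k\ge\frac g2(1+b^2\psi_0/5-o(1))L$ along the subsequence. This exceeds $gL/2$ by a fixed factor. ∎

### 4.3. An Asymptotically Optimal Heuristic

Fix $0<\varepsilon\le1/100$. Let $b_1^2=4(1+8\varepsilon)\log L$, and let $0<b_2\le b_1$.

**Alternating Ratchet (AR) Heuristic.** Run up to $k+1$ stages in alternating directions, subject to the safeguard.

1. Stages $1,\dots,k-1$ are ratchets with buffer $b_2\sqrt\tau$.
2. Stage $k$ is a ratchet with buffer $b_1\sqrt\tau$.
3. Stage $k+1$ is OW.

Each of the first $k$ stages ends when its own $\theta D$ falls to zero or below.

The price jump between two stages agrees in direction with one of them, so the path has at most $k$ reversals. Since $\tau\ge\sqrt L$ before the freeze, we have $b_1\le3\sqrt\beta$, and Lemma 2 applies.

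**PROOF OF THE UPPER BOUNDS IN THEOREM 2(b)–(d).** Let $P_i$ be the probability that stage $i$ is reached. By (5) and (8),
$$\ell\le(1+o(1))\frac{gL}2\big[1+b_2^21\{k\ge2\}+b_1^2P_k\big]+CL^2P_{k+1}.\tag{12}$$
We have $(1-6\varepsilon)(1+8\varepsilon)\ge1+\varepsilon$. Lemma 3 and a sum over cells give $P_{k+1}\le CL\cdot L^{-2-2\varepsilon}$, so the last term in (12) is $o(L)$. Taking $k=1$ and letting $\varepsilon\to0$ proves (b).

For (c), take $b_2^2=2(1+8\varepsilon)\log(L/k)$. To reach stage $k$, the earlier stages must fail from cells $j_1\le\dots\le j_{k-1}$. There are $O(L)$ cells and $k\le L$, so there are at most $(CL/k)^{k-1}$ such sequences. Conditioning at the start of each stage and applying Lemma 3,
$$P_k\le\Big[\frac{CL}k\cdot2\Big(\frac kL\Big)^{1+\varepsilon}\Big]^{k-1}=\big[2C(k/L)^\varepsilon\big]^{k-1}.$$
This is $O(L^{-\varepsilon/2})$ when $k\le\sqrt L$, and at most $2^{1-\sqrt L}$ when $\sqrt L<k=o(L)$. Hence $b_1^2P_k\to0$, and (12) proves (c) as $\varepsilon\to0$.

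For (d), suppose $k/L\to\infty$, and fix $b_2=b\in(0,1]$. Call one of the first $k-1$ stages *short* if it ends with $\theta D\le0$ before $\beta$ has fallen by $b^2/256$.

Suppose a short stage starts with time $u$ remaining. By Lemma 3(a), $M$ moves at least $b\sqrt u/4$ from its starting value within time $b^2u/256$. The intensity is at most two, so by Doob's inequality this has conditional probability at most $1/8$.

At most $256L/b^2$ completed stages are not short. For large $n$, reaching stage $k$ therefore requires at least half of the earlier stages to be short. Thus
$$P_k\le2^{k-1}8^{-(k-1)/2}=2^{-(k-1)/2}.$$
Now (12) gives $\ell_k\le\frac g2(1+b^2+o(1))L$. Let $b\to0$, and recall that $\ell_k\ge\ell^*\ge(1-o(1))gL/2$. Together with §4.2, this completes the proof of Theorem 2. ∎

**REMARK.** The lower bound in (c) uses only $ER_t\le k$. For $2\le k=o(L)$, enforcing the budget only on average therefore gains nothing at leading order.

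## 5. Conclusions

For smooth demand and scarce stock, very little of the optimal policy's jitter is needed. A number of reversals growing just faster than $\log n$ matches its loss to leading order. A fixed number never does, and only the first two improve the leading term.

When the direction must be fixed in advance, the better one is determined by whether elasticity is above or below two. Letting early sales choose the direction is worth more than this choice, namely $(g/2)\log n\log\log n$ to leading order.

These results are asymptotic, and the omitted terms may matter at moderate stock levels. Theorem 1 does not rank the directions when $\mathcal E=2$. We have not treated finite price menus or the boundary case $r'(\lambda^0)=0$.

## Appendix

**Two estimates.** If a martingale starts at zero, has jumps of size at most $a$, and has predictable quadratic variation at most $v$, then
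$$P(\text{its supremum is at least }x)\le\exp\Big(-\frac{x^2}{2(v+ax)}\Big).\tag{A1}$$
This is Freedman's inequality in continuous time (van de Geer 1995, Lemma 2.1).

Next, let $x$ be an integer and $z=\theta(x-m)/\sqrt m$, with $2\le z\le m^{1/10}$. Then
$$P(\theta(\xi_m-x)\ge0)=\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z}(1+O(z^{-2})),\qquad E(\theta(\xi_m-x))^+=\frac{\sqrt m\,e^{-z^2/2}}{\sqrt{2\pi}\,z^2}(1+O(z^{-2})).\tag{A2}$$
The first formula also holds with a strict inequality.

To verify (A2), note that Stirling's formula gives $P(\xi_m=x)=(2\pi m)^{-1/2}e^{-z^2/2}(1+O(z^3/\sqrt m))$. With $\omega=(m/x)^\theta$,
$$\omega^j(1-j^2/x)\le\frac{P(\xi_m=x+\theta j)}{P(\xi_m=x)}\le\omega^j,\qquad 1-\omega=\frac z{\sqrt m}\big(1+O(z/\sqrt m)\big).$$
Sum over $j$ with weights $1$ and $j$, and use $z^3/\sqrt m\le z^{-2}$.

**PROOF OF LEMMA 1.** Let $\gamma$ be the minimum of $f''$ on $[1-\eta,1+\eta]$, so $\gamma=g-O(\eta)$. Let $\phi(v)=\gamma(v-1)^2/2$ on that interval, and extend $\phi$ by its tangent lines. By convexity $\phi\le f$. Also $\phi(0)\le\gamma\eta$. With $U=E[\int_0^t\phi(a_s)\,ds+\gamma\eta X_t]$, equation (2) gives
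$$\ell\ge U+(c_+-\gamma\eta)E(t-T)^++(c_--\gamma\eta)EX_t.\tag{A3}$$

Let $B(v,w)=\phi(v)-\phi(w)-\phi'(w)(v-w)\ge0$. The function $\tau\phi(x/\tau)$ has a bounded $\tau$-derivative and tends to $\gamma\eta x$ as $\tau\to0$. Dynkin's formula gives
$$E\Big[\int_s^t\phi(a_v)\,dv+\gamma\eta X_t\Big]=E[\tau_s\phi(Y_s)]+E\int_s^t\big[B(a_v,Y_v)+a_v\tau_vB(Y_v-1/\tau_v,Y_v)\big]dv.$$
Both terms on the right are nonnegative, so each is at most $U\le gL^2$.

The first term gives $P(|Y_s-1|>\eta/2)\le CL^6/\tau$. If instead $|Y-1|\le\eta/2<|\lambda-Y|$, then stock remains and $B(\lambda,Y)\ge\gamma\eta^2/8$. By the second term, the expected time spent in such states is $O(L^6)$. Since $\tau\ge L^{30}$ on $I$, the first claim follows.

On $H_s$, for almost every $s$ with $\beta\in I$, the last integrand equals $\gamma\lambda(Z^2+1)/(2\tau)$. Here $\gamma\lambda\ge g(1-C\eta)$. By (A3), $\ell$ is at least $1-C\eta$ times the sum of the three main terms in (3). As $\eta\ell=O(1)$, this proves (3). ∎

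**PROOF OF LEMMA 2.** Before $\sigma$, we have $|Y-1|<\tau^{-2/5}$ and $|\lambda-Y|=|D|/\tau\le\tau^{-2/5}$. This gives the bound on $\lambda$. Moreover,
$$dY=D\,ds/\tau^2-dM/\tau,\qquad Y_0=1.$$
The accumulated drift is at most $C\sqrt{\beta/\tau}\le\tau^{-2/5}/2$ in absolute value.

Suppose $Y$ triggers the safeguard with $\tau\in[u,2u]$. Then the martingale $\int dM/\tau$, stopped at $\sigma\wedge(t-u)$, reaches $(2u)^{-2/5}/2$ in absolute value. Its jumps are at most $1/u$ and its predictable variation is at most $2/u$. By (A1), the probability is at most $2\exp(-u^{1/5}/C)$. Summing over $u=2^i\tau_1$ gives
$$E[\tau_\sigma1_{\mathcal W^c}]\le\tau_1+O(1).\tag{A4}$$

Let $F=g(X-\tau)^2/(2\tau)$, which starts at zero. Dynkin's formula gives
$$E\int_0^\sigma\frac g2(\lambda_s-1)^2ds+EF_\sigma=\frac g2E\int_0^\sigma\lambda_s(Z_s^2+1)\frac{ds}\tau.$$
Replacing $g(\lambda-1)^2/2$ by $f(\lambda)$ costs $O(\tau^{-6/5})$ per unit time. Replacing the factor $\lambda_s$ by one costs $O(\beta\tau^{-7/5})$. Both errors integrate to $O(1)$.

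The conditional cost in (2) after $\sigma$ is at most $(\tau f(\lambda)+c_+Q_++c_-Q_-)_\sigma$. Off $\mathcal W$ we bound this by $C\tau_\sigma$ and use (A4). On $\mathcal W$,
$$\tau f(\lambda)-F\le C\tau^{-1/5}+C|D|\tau^{-2/5}\le C\tau^{1/5}.$$
Combining these bounds gives (5). ∎

**PROOF OF LEMMA 3.** (a) The supremum in (4) is attained at some $v\le s$, possibly as a left limit. The rate is then constant on $[v,s]$. Stock jumps by at most one, so $\theta D_v\ge d(\tau_v)-1$. Since $D_s-D_v=-(M_s-M_v)$, the claim follows.

(b) Let $v_0$ be the later of $s_0$ and the start of cell $j$, and stop $M$ when the ratchet ends. Failure from cell $j$ requires one of two events:

- $-\theta(M-M_{v_0})$ reaches $\varepsilon b\sqrt{u_j}$ within the cell.
- $\theta(M-M_{v_0})$ reaches $(1-2\varepsilon)b\sqrt{u_j}$ at some time after $v_0$.

The intensity is at most $1+\varepsilon$, so the predictable variations are at most $(1+\varepsilon)\varepsilon^2u_j$ and $(1+\varepsilon)u_j$, respectively. Since $u_j\ge\tau_1\to\infty$, we have $b/\sqrt{u_j}\to0$ uniformly. By (A1), each event has probability at most $e^{-(1-6\varepsilon)b^2/2}$. ∎

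**PROOF OF LEMMA 4.** Write $m=\lambda\tau$, $z=\theta Z$, $y=y_\theta$ and $\delta=|\Delta|/Q$. For fixed $\lambda$ and $\tau$, the possible values of $z$ have spacing $m^{-1/2}$, and $Q$ decreases in $z$. As a sequence in $x$, $Q$ is proportional to a twice-iterated tail sum of the log-concave Poisson probabilities. It is therefore log-concave, and so $\delta$ is nondecreasing in $z$.

By Taylor's theorem,
$$G=\frac{m\delta^2}{\beta-C_0}\Big(\frac q{\tilde q}\Big)^2\log^+\tilde q\quad\text{for some }\tilde q\text{ with }|\tilde q/q-1|\le\delta.\tag{A5}$$

*The range $\sqrt\beta/2\le z\le3\sqrt\beta$.* We have $\Delta=P(\xi_m\ge x)/\lambda$ for markdowns and $\Delta=-P(\xi_m<x)$ for markups. By (A2), $m\delta^2=z^2(1+O(1/\beta))$ and
$$\log q=y-\frac{z^2}2-\log\frac{z^2}\beta+\log\Big(1-\frac{C_0}\beta\Big)+O(1/\beta).\tag{A6}$$
The error term does not depend on $C_0$.

If $\theta D\ge d_\theta$, then $z^2\ge2y/\lambda\ge2y-O(1/\beta)$. By (A6), $\log q\le(C-C_0)/\beta$ with $C$ independent of $C_0$. Fix $C_0>C$. This proves (a) in this range.

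Now put $w=y-z^2/2$. Then $z^2/\beta=1-2w/\beta+O(1/\beta)$, and (A6) gives $\log q=w+O((1+|w|)/\beta)$. Substituting in (A5),
$$\frac{z^2}2+G=y+w^--\frac{2(w^+)^2}\beta+O\Big(\frac{1+|w|}\beta\Big),\tag{A7}$$
where $w^\pm=\max\{\pm w,0\}$.

If $\theta D\le d_\theta$, then $w^-=O(1/\beta)$. Since $Cw^+-2(w^+)^2$ is bounded above, (A7) gives (b). For large $\beta$, the term $w^-$ absorbs the error $O(w^-/\beta)$, and $w^+\le2\log^+q+1$. So (A7) also gives (c).

*The range $z>3\sqrt\beta$.* Part (a) follows from the monotonicity of $Q$. The hypothesis of (b) cannot hold. Part (c) follows from $z^2/2\ge y$ and $G\ge0$.

*The range $z<\sqrt\beta/2$.* The hypothesis of (a) cannot hold. Let $z_1$ be the least possible value of $z$ that is at least $\sqrt\beta/2$. By monotonicity and (A6) at $z_1$, we have $\log q\ge\beta/3$. The right side of (c) is then negative once $C\ge9$, so (c) holds.

For (b) we have $|z|\le\sqrt\beta/2$. Comparison with $z_1$ gives $m\delta^2\le(1+o(1))\beta/4$. Also $Q\le C\sqrt{\tau\beta}$, so $\log^+\tilde q\le(1+o(1))\beta/2$. By (A5),
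$$z^2/2+G\le\beta/8+(1+o(1))\beta/8<y.\qquad∎$$
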